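# Decentralized Bandit Optimization on Directed Graphs: Polynomial Regret at Every Rate above √T, Exponential at √T

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ players who act one after another, observe the actions of their predecessors, and receive a common bandit reward chosen by an adaptive adversary. They exchange no messages and share no randomness. Existing regret bounds for this game grow with the number of joint actions, and Östman, Gattami and Gillblad asked whether dependencies among the players can be exploited to avoid this.

The answer depends on the rate in the horizon $T$. If the reward functions lie in a known linear space of dimension $d$, then for every $m\ge1$ the players can guarantee regret $(nd\log T)^{O(m)}\,T^{1/2+2^{-m-1}}$. At the rate $\sqrt T$ itself, the joint action space cannot be avoided. Even if only consecutive players interact, players with $A$ actions each suffer pseudo-regret $\Omega(\sqrt{(A-1)^nT})$ for large $T$, while a central controller achieves $O(nA\sqrt{T\log A})$. Together, the bounds show that regret $\mathrm{poly}(n,d)\,T^{1/2+\varepsilon}$ is attainable, and that the smallest possible degree of the polynomial is $\Theta(\log(1/\varepsilon))$.

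## 1 Introduction

A team that learns from a common reward faces two difficulties. Its joint action space is exponential in the number of players, and no player need know which joint action produced the reward. The first difficulty is usually handled by a model with few parameters. The second makes such a model hard to fit.

Östman et al. (2023) formalized this problem as a game on a directed acyclic graph (DAG), in which players move consecutively and see the actions of their parents. For a clique of players, they state a bound of order $\sqrt{|\mathcal A|T}$, where $\mathcal A$ is the joint action space.[^1] They identify this scaling as the bottleneck, and ask how it changes when dependencies among the players are modeled. Related information structures have been studied for stochastic rewards (Chang et al., 2021; Kao et al., 2022) and for adversarial rewards on trees without further structure (Hou, 2024). A recurring obstacle is that a leader can starve a follower of feedback, as also happens when bandit algorithms are combined (Agarwal et al., 2017).

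For a central controller, structure is well understood. Sums of local rewards form a linear space of small dimension $d$ (Amin et al., 2011). Linear bandit algorithms then have regret $O(\sqrt{dT\log|\mathcal A|})$ (Bubeck et al., 2012), even with high probability against adaptive adversaries (Zimmert and Lattimore, 2022). When only consecutive players interact, the problem is an online shortest path problem and can be solved efficiently (Maiti et al., 2025).

Players with secret shared randomness could simulate any of these algorithms. Against an oblivious adversary, such randomness can sometimes be established during play, as Gan (2026) does in a collision model. An adaptive adversary, however, sees every past action, so a seed sent through actions is no longer secret. Bubeck et al. (2020) show that in the collision model this adversary forces linear regret on players without shared randomness. For consecutive play, we know of no earlier sublinear bound that is polynomial in $n$ and $d$.

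**Contributions:** We give such a bound for every linear reward class and every exponent above $1/2$ (Theorem 3.4). We prove that at exponent $1/2$ the regret is exponential in $n$, already for rewards along a path (Theorem 4.1). The two results determine the trade-off between the exponent of $T$ and the degree of the polynomial, up to a constant factor in the degree (Theorem 4.2).

Several ingredients are borrowed. Our sampling rule is a hierarchical reward–inaction automaton (Thathachar and Ramakrishnan, 1981) with fixed-share mixing (Herbster and Warmuth, 1998); see Zimmert and Marinov (2024) for related bandit updates. We use barycentric spanners (Awerbuch and Kleinberg, 2004) and the volume underlying the universal barrier (Nesterov and Nemirovskii, 1994). Bubeck et al. (2017) also count epochs by volume, and doubly exponential scales are familiar from batched bandits (Perchet et al., 2016).

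[^1]: We do not use that bound. Its proof applies the follower's guarantee to rounds selected by a maximization, which need not be the rounds in which the relevant learner was run. Lemma 3.1 gives the same scaling up to a logarithm.

## 2 Problem formulation

Player $i\in[n]$ has a finite action set $\mathcal A_i$, and $\mathcal A=\prod_i\mathcal A_i$. The players form a clique of the DAG, with an edge $j\to i$ whenever $j<i$. They know the horizon $T\geq 3$ and a linear space $\mathcal F$ of functions on $\mathcal A$. This space contains the constants and has dimension $d\ge2$.

The main example consists of the functions
$$r(\mathbf a)=\sum_k r^k(\mathbf a_{\mathcal N_k}),$$
where the groups $\mathcal N_k\subseteq[n]$ may overlap arbitrarily. Here $d\le\sum_k\prod_{i\in\mathcal N_k}|\mathcal A_i|$. With $A$ actions per player, all pairwise interactions give $d\le n^2A^2$. *Path rewards*, whose groups are the pairs $\{i,i+1\}$, give $d\le nA^2$.

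Round $t\in[T]$ has three steps.

1. The adversary picks $r_t\in\mathcal F$ with values in $[0,1]$. It knows the strategies and all earlier joint actions, and it may randomize.
2. For $i=1,\dots,n$, player $i$ observes $a_1(t),\dots,a_{i-1}(t)$ and picks $a_i(t)$ using private randomness.
3. Every player observes the number $r_t(\mathbf a(t))$.

A player never observes the actions of later players. The joint pseudo-regret and the joint regret are
$$R(T)=\max_{\mathbf a}\mathbb E\sum_{t=1}^T\big[r_t(\mathbf a)-r_t(\mathbf a(t))\big],\qquad \bar R(T)=\mathbb E\max_{\mathbf a}\sum_{t=1}^T\big[r_t(\mathbf a)-r_t(\mathbf a(t))\big].$$
Since $R(T)\le\bar R(T)$, we prove the upper bound for $\bar R$ and the lower bound for $R$.

We view $\mathcal A$ as the set of *leaves* of a tree whose *nodes of level $k$* are the prefixes $(a_1,\dots,a_k)$. A leaf counts as lying below itself. A quantity is *$k$-known* if it is determined by the past rewards and the past actions of players $1,\dots,k$. Every player $i\ge k$ can compute such a quantity. All ties are broken by fixed rules.

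## 3 Analysis of the joint pseudo-regret

Consider first a leader and a follower. The leader cannot fit a model in $\mathcal F$, because she does not see the follower's reply. For each of her actions she has two options. She can prescribe the reply, so that the reward tells her about one known leaf. Or she can delegate, leaving the follower to learn the reply privately. If many of her actions span the same directions, a few prescribed replies inform her about all of them. Only the few remaining actions must be delegated.

With more players, exploration has to be reserved for a delegated subtree by predecessors who do not know where it will be needed. Each nested delegation therefore costs a polynomial factor. We arrange that each delegation also takes the square root of the remaining uncertainty, measured in units of roughly $\sqrt T$. A small number of nested delegations then suffices.

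### 3.1 The sampling rule

Fix $N\ge 1$ with $T\ge12N$, and put $\alpha=1/T$ and $\eta=(12NT)^{-1/2}$. Then $\alpha\le\eta\le1/12$ and $\alpha/N=12\eta^2$. The sampling rule takes two inputs in each round:

- a *subsidy* $s_t$, which is a distribution on leaves whose level-$k$ marginal is $k$-known for every $k$;
- a set of *probes* $(v,\mathbf a)$, where $\mathbf a$ is a leaf below the node $v$. The nodes $v$ have disjoint subtrees, and the set of probes with $v$ at level $k$ is $k$-known.

> **Algorithm 1 (sampling).** Let $\tilde p_0$ be uniform on $\mathcal A$. In round $t$:
> 1. Form $(1-\alpha)\tilde p_{t-1}+\alpha s_t$. For each probe $(v,\mathbf a)$, move all mass below $v$ to $\mathbf a$. Call the result $p_t$.
> 2. Each player draws her action from its conditional law under $p_t$, given the preceding actions.
> 3. With $r=r_t(\mathbf a(t))$, set $\tilde p_t=(1-\eta r)p_t+\eta r\,\mathbf 1_{\mathbf a(t)}$.

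Player $k$ needs only the level-$k$ marginal of $p_t$. Probes at levels $k$ and deeper do not change this marginal, so it is $k$-known by induction. Thus the players can run Algorithm 1, and $\mathbf a(t)\sim p_t$.

Let $g_t=r_t-\langle p_t,r_t\rangle\in\mathcal F$, and let $G_I=\sum_{t\in I}g_t$ for an interval $I$. Then $\bar R(T)=\mathbb E\max_{\mathbf a}G_{[1,T]}(\mathbf a)$.

A leaf $\mathbf a$ is *served* in round $t$ if $s_t(\mathbf a)\ge1/N$ and it does not lie below the node of a probe with a different leaf. For a leaf served throughout $I$, define
$$Y_t=r_t(\mathbf a(t))\Big(\frac{\mathbf 1\{\mathbf a(t)=\mathbf a\}}{p_t(\mathbf a)}-1\Big),\qquad \hat G_I(\mathbf a)=\sum_{t\in I}Y_t\,\mathbf 1\{p_t(\mathbf a)\ge\eta\}.$$
If $(v,\mathbf a)$ is a level-$k$ probe throughout $I$, then $\hat G_I(\mathbf a)$ is $k$-known, because reaching $v$ is the same event as playing $\mathbf a$.

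**Lemma 3.1 (Served leaves).** *Let $\Gamma=C_0\eta^{-1}\log T$, where $C_0$ is a large absolute constant. With probability at least $1-1/T$, for every interval $I$ and every leaf $\mathbf a$ served throughout $I$,*
$$G_I(\mathbf a)\le\Gamma,\qquad |\hat G_I(\mathbf a)-G_I(\mathbf a)|\le\sqrt{\Gamma\,(\Gamma+|G_I(\mathbf a)|)}.\tag{1}$$

*Proof.* Fix a starting round and a leaf served in that round. There are at most $NT\le T^2$ such pairs, and service is decided before a round is played. We stop all processes when service ends.

Write $q_t=p_t(\mathbf a)\ge12\eta^2$. Given the past and $r_t$, we have $Y_t\ge-1$, $\mathbb EY_t=g_t(\mathbf a)$ and $\mathbb EY_t^2\le1/q_t$. While service continues,
$$q_{t+1}\ge q_t^+:=(1-\alpha)q_t(1+\eta Y_t)+12\eta^2,$$
and $q_t^+\le1$ always. Put $b=12\eta^2/q_t\le1$, so that $q_t^+/q_t\ge(1-\alpha)(1+b+\eta Y_t)$. Use $(1+b)^{-1}\le e^{-b/2}$, and use $(1+z)^{-1}\le1-z+2z^2$ at $z=\eta Y_t/(1+b)\geq -1/2$. This gives
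$$\mathbb E\,\frac{q_t}{q_t^+}\le\exp\Big(2\alpha-\frac b2+\eta b-\eta g_t(\mathbf a)+\frac{2\eta^2}{q_t}\Big)\le\exp\Big(2\alpha-\eta g_t(\mathbf a)-\frac{\eta^2}{q_t}\Big).$$
Hence the running product of $(q_t/q_t^+)\exp(\eta g_t(\mathbf a)+\eta^2/q_t-2\alpha)$ is a nonnegative supermartingale. It ever exceeds $T^4$ with probability at most $T^{-4}$. The product of the ratios $q_t/q_t^+$ telescopes to at least $12\eta^2\ge T^{-2}$. Outside the exceptional event, $W_I=\sum_{t\in I}1/q_t$ therefore satisfies
$$G_I(\mathbf a)+\eta W_I\le(6\log T+2)/\eta\le\Gamma.\tag{2}$$
This proves the first inequality in (1).

Next, $q_{t+1}\ge(1-2\eta)q_t+12\eta^2\ge\min\{\eta,q_t+10\eta^2\}$. So $\hat G_I$ omits at most $1/\eta$ rounds. On the other rounds, $Y_t-g_t(\mathbf a)$ is a martingale difference bounded by $2/\eta$, with conditional variance at most $1/q_t$.

Apply the inequality of Freedman (1975), with a union bound over the starting pairs and the dyadic ranges of $W_I\in[1,T^3]$. With probability at least $1-T^{-2}$, all estimation errors are $O(\sqrt{W_I\log T}+\eta^{-1}\log T)$. By (2), $W_I\le(\Gamma+|G_I(\mathbf a)|)/\eta$. The second inequality follows when $C_0$ is large. ∎

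A uniform subsidy with $N=|\mathcal A|$ gives $\bar R(T)=O(\sqrt{|\mathcal A|T}\log T)$. Our aim is to use a much smaller $N$. For the rest of this section we work on the event (1), on which the argument is deterministic.

### 3.2 Placing probes

Choose leaves $\mathbf b_1,\dots,\mathbf b_d$ whose evaluation vectors, in some basis of $\mathcal F$, have the largest absolute determinant. By Cramer's rule, every leaf has a vector $\phi(\mathbf a)\in[-1,1]^d$ with $f(\mathbf a)=\sum_i\phi_i(\mathbf a)f(\mathbf b_i)$ for all $f\in\mathcal F$. We identify $f$ with the linear form $x\mapsto\sum_ix_if(\mathbf b_i)$.

To avoid degenerate volumes, we give each leaf $\mathbf a$ the $d+1$ *points*
$$\phi(\mathbf a)\quad\text{and}\quad(1-1/T)\,\phi(\mathbf a)+e_i/T,\quad i\in[d].$$
Each such point $x$ lies in $[-1,1]^d$, has coordinate sum one, and satisfies $|g_t(x)|\le1$ and $|G_I(x)-G_I(\mathbf a)|\le1$. The last $d$ points of a leaf have determinant $T^{-(d-1)}$.

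Let $X$ be a set of nodes, each carrying finitely many vectors that span $\mathbb R^d$. Let $D(X)$ be the largest absolute determinant of $d$ vectors carried by $X$, with $D(\emptyset)=0$. Call $X$ *$h$-stable* if removing any $h$ or fewer nodes leaves $D$ at least $D(X)/2$. To *$h$-peel* $X$ is to remove, as long as possible, a set of at most $h$ nodes whose removal more than halves $D$. What remains is $h$-stable.

**Lemma 3.2 (Spanners on distinct nodes).** *Let $X\neq\emptyset$ be $h$-stable, and let $X_0\subseteq X$ have at most $h-d$ nodes. There are $d$ linearly independent vectors, carried by distinct nodes of $X\setminus X_0$, such that every vector carried by $X$ is a linear combination of them with coefficients of $\ell_1$-norm at most $2d^2$.*

*Proof.* Stability gives $|X|>h$, so $X\setminus X_0$ has more than $d$ nodes. Since each node spans $\mathbb R^d$, some basis uses distinct nodes of $X\setminus X_0$. Take such a basis with the largest absolute determinant.

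Let $X'$ consist of the nodes of $X\setminus X_0$ that it does not use. By maximality and Cramer's rule, vectors of $X'$ have coefficients in $[-1,1]$ in this basis. Moreover, $D(X')\ge D(X)/2$. So all vectors of $X$ have coefficients in $[-2,2]$ in a basis attaining $D(X')$. Composing the two representations proves the claim. ∎

### 3.3 Controlling many leaves by serving few

The next procedure controls the regret to a set $S$ of leaves while serving only $d^2+d$ of them, called *guards*. It maintains a function $F\in\mathcal F$ that records how far each leaf has fallen behind the team. Put
$$\delta=\frac1{64d^3},\qquad\zeta=\frac{\delta}{8d^2},\qquad M=\lceil512d^5\log(4dT^2)\rceil+1,\qquad\|f\|_F=\max_x\frac{|f(x)|}{F(x)},$$
where $x$ ranges over the points of the leaves in $S$.

> **Algorithm 2, Track$(S,L)$.** Start with the constant function $F=L$. In each epoch:
> 1. Let the caller shrink $S$ to a nonempty subset, if it wishes.
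> 2. Let $Q$ be the convex hull of the vectors $x/F(x)$, and let $c$ be its centroid. Among these vectors, choose $y_1,\dots,y_d$ with the largest absolute determinant. Write each $c_i=c+(c-y_i)/d$ as a convex combination of $d$ of the vectors. The leaves of all the chosen vectors are the guards.
> 3. After each round, obtain from the caller an estimate $\hat G\in\mathcal F$ of $G=G_I$, where $I$ is the epoch so far. Put $U=\hat G+\zeta F$.
> 4. When $\|U\|_F\ge\delta$, replace $F$ by $F-U+2\delta L$ and end the epoch.

The polytope $Q$ has dimension $d-1$ and lies in the hyperplane $\{F=1\}$. Minkowski's inequality for centroids states that $c-Q\subseteq(d-1)(Q-c)$ (Bonnesen and Fenchel, 1934). Hence $c_i\in Q$, and step 2 is possible by Carathéodory's theorem.

**Lemma 3.3 (Tracking).** *Start Track in round $t_0$ with $L\ge2\Gamma/\zeta$. Suppose that the guards are served, and that $\|\hat G-G\|_F\le\zeta$ whenever $\|G\|_F\le1$. Then there are at most $M$ epochs. On the points of $S$ we always have $L\le F\le2LT$, and an update multiplies $F$ by at least $1-2\delta$. Moreover, for every $\mathbf a\in S$, every round $t$ of the current epoch and every subinterval $I$ of that epoch,*
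$$G_{[t_0,t]}(\mathbf a)\le ML-F(\mathbf a)/2,\qquad|G_I(\mathbf a)|\le F(\mathbf a)/2.\tag{3}$$

*Proof.* Suppose that $F\ge L$ when an epoch starts. Before each of its rounds, either $G=0$ or, by induction, $\|G\|_F\le\delta+2\zeta$. One round adds at most $1/L\le\zeta$, so the accuracy assumption applies. Throughout the epoch, on the points of $S$,
$$G\le U\le G+2\zeta F,\qquad \|G\|_F\le2\delta,\qquad\|U\|_F\le2\delta.$$
The updated function is thus at least $(1-2\delta)F+2\delta L\ge L$.

Since $U\ge G$, after $e$ completed epochs covering an interval $I'$ we have $F\le L+2\delta Le-G_{I'}$. In particular $F\le2LT$. Together with $\|G\|_F\le2\delta$, this gives (3) once we show that $e<M$.

Consider the end of an epoch. At a point $x$ of a guard, (1) gives $G(x)\le\Gamma+1\le\zeta F(x)$. Hence $U(y_i)\le3\zeta$ and $U(c_i)\le3\zeta$ for all $i$.

Every vertex of $Q$ has coefficients in $[-1,1]$ in the basis $(y_i)$, and $\|U\|_F\ge\delta$. So $|U(y_i)|\ge\delta/d>3\zeta$ for some $i$, which forces $U(y_i)\le-\delta/d$. As $c=(dc_i+y_i)/(d+1)$,
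$$U(c)\le3\zeta-\frac{\delta}{d(d+1)}\le-\frac\delta{4d^2}.$$

Now consider the volume of $\mathrm{conv}(\{0\}\cup Q)$. Replacing $F$ by $F-U$ scales the segment from $0$ to $\xi\in Q$ by $1/(1-U(\xi))$. With $\xi$ uniform on $Q$, the volume is multiplied by
$$\mathbb E\,(1-U(\xi))^{-d}\le1+d\,U(c)+2d^2(2\delta)^2\le1-\frac\delta{8d}.$$
Here we used $(1-z)^{-d}\le1+dz+2d^2z^2$ for $|z|\le1/(4d)$.

Adding a positive constant to $F$ or shrinking $S$ cannot increase the volume. The volume starts at most at $(2/L)^d$, and the points of a single leaf keep it at least $(2LT^2)^{-d}/d!$. Therefore $e\le(8d^2/\delta)\log(4dT^2)<M$. ∎

### 3.4 The recursive algorithm

Put
$$h_1=d^2+2d,\qquad h_2=(2M+1)h_1+d,\qquad L_0=36d^4\Gamma/\zeta^2.$$
A call Solve$_j(u,S,\rho)$ is responsible for a set $S$ of leaves below a node $u$. For each interval $I$ of its lifetime, the caller supplies an estimate in $\mathcal F$ of $G_I$. This estimate has error at most $\rho$ on the points of $S$, where $\rho\ge2\Gamma$.

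> **Algorithm 3, Solve$_j(u,S,\rho)$.** Run Track$(S,\rho/\zeta)$ with the supplied estimates, and put $\Lambda=M\rho/\zeta$. If $j=0$, serve the guards. If $j\ge1$, do the following in each epoch.
> 1. Let $S'=\{\mathbf a\in S:F(\mathbf a)\le2\Lambda\}$. A node carries the points of the leaves of $S'$ below it.
> 2. Grow a tree, the *skeleton*, from $u$. For each successive level $k$, consider the children of the skeleton nodes of level $k-1$. Add to the skeleton those with a guard below them. Then $h_2$-peel the set of other children that have a leaf of $S'$ below them, and add the removed nodes to the skeleton. Call the remaining set $X_k$.
> 3. Serve the level-$n$ nodes of the skeleton. Run Pool on every nonempty $X_k$.
> 4. When the epoch ends, stop these pools and all their subcalls.

> **Algorithm 4, Pool on $X_k$.** Initially all nodes of $X_k$ are *active*. Run a separate copy of Track, with scale $L_0$, on the leaves of $S'$ below active nodes. Let $F$ now denote the function of this copy. At the start of each of its epochs:
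> 1. Using the vectors $x/F(x)$, $h_1$-peel the active set. *Delegate* each removed node $v$ for the rest of the pool's lifetime, by starting Solve$_{j-1}(v,S'_v,\rho')$. Here $S'_v$ is the part of $S'$ below $v$, and $\rho'=6Md^2\sqrt{\Gamma\Lambda}$.
> 2. Choose the guards as in Track, and serve them.
> 3. Apply Lemma 3.2 to the active set with the vectors $x/F(x)$, avoiding the nodes that contain guards. The resulting nodes and leaves are the *fine probes*. Serve these leaves.
> 4. Apply Lemma 3.2 to $X_k$ with the unscaled points, avoiding delegated nodes, nodes that contain guards, and fine probes. The resulting nodes and leaves are the *coarse probes*. Serve these leaves.

A set of $d$ probes yields an estimate of $G_I$, namely the linear form whose value at each selected point is $\hat G_I$ of the corresponding leaf. The fine probes supply the pool's copy of Track. The coarse probes supply the delegated calls, with estimates added over the pool's epochs.

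It remains to route the subsidy. A call Solve$_0$ divides what it receives equally among its guards. For $j\ge1$, the call divides it equally among the skeleton nodes, and the shares move as follows.

- A skeleton node of level $n$ keeps its share.
- A skeleton node of level $k-1<n$ divides its share equally among its children that are *in use* by the pool on $X_k$. These are the delegated nodes, the nodes containing guards, and the probe nodes. If there are none, the share goes to a fixed leaf below the node.
- A delegated node passes its share to its call. Any other node in use divides its share equally among the leaves it is to serve.

If an instruction cannot be carried out, the procedure concerned drops its probes and subcalls and routes its subsidy by a fixed default rule. The inputs to Algorithm 1 are thus always defined. The proof below shows that this does not happen on the event (1).

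**Theorem 3.4 (Joint regret for linear reward classes).** *There is an absolute constant $C$ such that, for every $\mathcal F$ and every integer $m\ge1$, the players can guarantee*
$$\bar R(T)\le(nd\log T)^{Cm}\;T^{1/2+2^{-m-1}}$$
*against every adaptive adversary. In particular, they can guarantee $\bar R(T)\le(nd\log T)^{O(\log\log T)}\sqrt T$ as $T\to\infty$.*

*Proof.* Choose $P=(nd\log T)^{O(1)}$ at least as large as each of
$$M/\zeta,\qquad ML_0/\Gamma,\qquad6Md^2\sqrt{M/\zeta},\qquad\big(1+n(h_1+Mh_2)\big)h_2.$$
None of these quantities depends on $N$. Set $N=P^{m+1}$. If $T<12N$, the claim follows from $\bar R(T)\le T\le\sqrt{12NT}$. Otherwise, run Algorithm 1 with the inputs produced by Solve$_m(\text{root},\mathcal A,T+2\Gamma)$. This top call receives the whole subsidy and the estimate $0$.

*Information.* A call to Solve at a level-$k$ node has a $k$-known lifetime and $k$-known estimates, so its skeleton is $k$-known. A pool on $X_k$ uses only the state of its caller and level-$k$ probes, so it too is $k$-known.

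The share of a skeleton node of level at least $k$ stays below one level-$k$ node. The share of a shallower skeleton node is routed by a pool of level at most $k$. By induction on $j$, the level-$k$ marginal of the subsidy is $k$-known. Thus the inputs to Algorithm 1 have the required form.

We verify the next three claims together, by induction over the rounds.

*Counts.* For unscaled points, a nonempty set of nodes has $T^{-d}\le D\le d^d$. The peeling at one level of a skeleton therefore takes at most $1+d\log_2(dT)\le M$ steps. So a skeleton has at most $1+n(h_1+Mh_2)$ nodes.

In a pool, $D$ of the active set starts at most at $(d/L_0)^d$. By Lemma 3.3, it is at least $(2L_0T^2)^{-d}$ while that set is nonempty, and each update of $F$ multiplies it by at most $(1-2\delta)^{-d}\le2$. The pool thus makes at most $M+1+d\log_2(2dT^2)\le2M$ peeling steps, and delegates at most $2Mh_1$ nodes.

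Since $|X_k|>h_2$, the active set never becomes empty. Step 3 of Pool avoids at most $d^2+d=h_1-d$ nodes, and step 4 avoids at most $(2M+1)h_1=h_2-d$ nodes. So Lemma 3.2 applies in both steps, and at most $h_2$ nodes are in use.

*Service.* Within one call, the nodes of the sets $X_k$ have disjoint subtrees that contain no skeleton node. Probe nodes are not delegated and contain no other leaf that is to be served. Hence no probe takes mass from such a leaf.

By the counts and induction on $j$, every leaf to be served within Solve$_j$ receives at least a fraction $P^{-(j+1)}$ of that call's subsidy. All these leaves are therefore served in the sense of Lemma 3.1.

*Accuracy.* In Solve, $F\ge\rho/\zeta$, so an error of at most $\rho$ meets the assumption of Lemma 3.3.

In a pool, suppose that $\|G\|_F\le1$. By (1), the error at the point $x$ of a fine probe is at most
$$1+\sqrt{\Gamma(\Gamma+F(x)+1)}\le3\sqrt{\Gamma F(x)}\le3F(x)\sqrt{\Gamma/L_0}.$$
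Lemma 3.2 then gives $\|\hat G-G\|_F\le6d^2\sqrt{\Gamma/L_0}=\zeta$, as required.

The leaves of coarse probes belong to $S'$. By (3) for the caller's copy of Track, they satisfy $|G_I|\le\Lambda$ on every interval within the pool's lifetime. The error at a coarse probe is thus at most $3\sqrt{\Gamma\Lambda}$ per pool epoch. By Lemma 3.2 and a sum over at most $M$ epochs, the error is at most $\rho'$ on all points carried by $X_k$. This includes the points carried by delegated nodes. Also $\rho'\ge2\Gamma$. This completes the induction.

*Regret.* Let $B_j(\rho)$ bound $G_{[t_0,t]}(\mathbf a)$ over all $\mathbf a\in S$ and all rounds $t$ of a call Solve$_j(u,S,\rho)$ started at $t_0$. By (3), we may take $B_0(\rho)=\Lambda\le P\rho$.

Let $j\ge1$. In an epoch with $\mathbf a\notin S'$, (3) shows that the regret to $\mathbf a$ accumulated since $t_0$ is nonpositive. It suffices to add up the epochs after the last such epoch, and there are at most $M$ of them.

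In each of these epochs, $\mathbf a$ is in the skeleton or below a node of a pool. In the first case it contributes at most $\Gamma$. In the second it contributes at most $ML_0$ while its node is active, and at most $B_{j-1}(\rho')$ after delegation. We may therefore take
$$B_j(\rho)=M\big(P\Gamma+B_{j-1}(\rho')\big),\qquad\text{where }\rho'\le P\sqrt{\Gamma\rho}.$$

At the top call, $\rho/\Gamma\le3\sqrt T$. After $m$ delegations, $\rho/\Gamma\le P^2(3\sqrt T)^{2^{-m}}$. Since $B_j+P\Gamma\le P\,(B_{j-1}+P\Gamma)$, on the event (1) we obtain
$$\max_{\mathbf a}G_{[1,T]}(\mathbf a)\le4P^{m+3}\,\Gamma\,T^{2^{-m-1}}.$$
The complementary event adds at most $1$ to the expectation. Substituting $\Gamma=O(P^{(m+1)/2}\sqrt T\log T)$ proves the first claim. Taking $m=\lceil\log_2\log T\rceil$ proves the second. ∎

The bound does not involve $|\mathcal A|$, and it needs no assumption such as bounded treewid of the interactions.

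It also extends to the disjoint cliques of Östman et al. (2023), with a linear class on each clique. Each clique runs the algorithm separately. The other cliques add a constant to its reward function, independently of its current draw, and the joint regret is the sum of the regrets of the cliques.

## 4 The cost of decentralization

We now show that the excess over $\sqrt T$ in Theorem 3.4 is necessary. The adversary hides a joint action $z$ and penalizes a player who takes a non-default action after her predecessor has left $z$. It refunds the expected penalty through terms that depend on single players. This keeps the predecessor from learning her coordinate of $z$, although her successor may learn it quickly. The team then reaches $z$ only exponentially rarely.

**Theorem 4.1 (Joint pseudo-regret for path rewards).** *Let $n\ge4$ players have $A\ge3$ actions each. Put $K=(A-1)^n$, and let $T\ge K^{2^{n+3}}$. For any strategies of the players, some adaptive adversary using path rewards forces*
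$$R(T)\ge\tfrac1{100}\sqrt{KT}.$$

*Proof.* Suppose that some strategies guarantee $R(T)\le\sqrt{KT}/100$. Each player has perfect recall, so by the theorem of Kuhn (1953) we may take her strategy to be behavioral. That is, at a node $u$ of level $k-1$, player $k$ draws from a $k$-known distribution $\pi_{k,t}(\cdot\mid u)$.

Label the actions $0,\dots,B$, where $B=A-1$. Put
$$H=K^8,\qquad\Delta_k=H^{2^{n+1-k}-1}/\sqrt T\quad(2\le k\le n),$$
and let $\Delta_k=0$ for $k>n$. Then $K\ge\max\{16,n^2,1+nB\}$, and
$$\Delta_2\le\frac1H,\qquad\Delta_{k+1}\le\frac{\Delta_k}H,\qquad\Delta_{k+1}^2\le\frac{\Delta_k}{H\sqrt T},\qquad\Delta_n=\frac H{\sqrt T}.\tag{4}$$

*The adversaries.* Fix $z\in\{1,\dots,B\}^n$. For $k\ge2$, define the violation indicator
$$V_k(\mathbf a)=\mathbf 1\{a_{k-1}\ne z_{k-1},\ a_k\ne0\}.$$
Call a node *clean* if it contains no violation. The clean nodes of a given level are
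$$u(l,b)=(z_1,\dots,z_{l-1},b,0,\dots,0),\qquad0\le b\le B,$$
and $u(l+1,0)=u(l,z_l)$. There are $1+nB\le K$ clean leaves.

In round $t$, let $\psi_k(u)=\mathbf 1\{u_{k-1}\ne z_{k-1}\}(1-\pi_{k,t}(0\mid u))$ be the probability that player $k$ violates at $u$. With the nodes $u(l,b)$ taken at level $k-1$, define
$$\bar\psi_k(\mathbf a)=\psi_k(0,\dots,0)+\sum_{l<k}\big[\psi_k(u(l,a_l))-\psi_k(u(l,0))\big],\qquad f_k=\Delta_k(\bar\psi_k-V_k).$$
The sum telescopes on clean nodes, where $\bar\psi_k=\psi_k$. The function $f_k$ depends on $z$ only through $z_{<k}$, and given $z_{<k}$ it is $k$-known. It is a sum of $k$ terms bounded by $\Delta_k$, each involving at most two consecutive players.

Let $\gamma\in\{0,\gamma_1\}$, where $\gamma_1=\frac1{25}\sqrt{K/T}$. The adversary $(z,\gamma)$ groups terms to write
$$\sum_{k=2}^nf_k(\mathbf a)+\gamma\mathbf 1\{a_n=z_n\}=\sum_{i=1}^{n-1}\theta_i(a_i,a_{i+1}),$$
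with $\sum_i\|\theta_i\|_\infty\le2n\Delta_2+\gamma\le1/(4n)$. It draws $i\in[n-1]$ and $\xi\in[0,1]$ uniformly, and sets
$$r_t(\mathbf a)=\mathbf 1\{\xi\le\tfrac12+(n-1)\theta_i(a_i,a_{i+1})\}.$$
This is a path reward. Its value at $\mathbf a$ is Bernoulli with mean $\frac12+\sum_kf_k(\mathbf a)+\gamma\mathbf 1\{a_n=z_n\}$, which lies in $[\frac14,\frac34]$.

*Violations are rare.* Let $J_t$ be the first player who violates in round $t$, with $J_t=n+1$ if there is none. Write $\mathbb E_t$ for expectation given the full history before round $t$. If $J_t\ge i$, the node reached before player $i$ is clean, so $f_i$ has conditional mean zero there. Only terms with $i>J_t$ remain. For every $k\ge0$, taking $f_1=0$, we get
$$\Big|\mathbb E_t\Big[\sum_{i>k}f_i(\mathbf a(t))\Bigm|\mathbf a_{\le k}(t)\Big]\Big|\le2n\,\mathbb E_t\big[\Delta_{J_t+1}\mid\mathbf a_{\le k}(t)\big].\tag{5}$$
Let $Z=\sum_t\mathbb E\Delta_{J_t}$, and let $\tau$ count the rounds with $a_n(t)=z_n$. By (4), and (5) with $k=0$,
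$$\mathbb E\sum_tr_t(\mathbf a(t))\le T/2+2nZ/H+\gamma\,\mathbb E\tau.\tag{6}$$

At a clean leaf, $f_k(\mathbf a)=\Delta_k\psi_k(\mathbf a_{<k})\ge0$. Every clean node extends to a clean leaf, so
$$\sum_{\mathbf a\text{ clean}}\sum_kf_k(\mathbf a)\ge\sum_k\Delta_k\sum_{\substack{u\text{ clean}\\ \text{of level }k-1}}\psi_k(u)\ge\mathbb E_t\Delta_{J_t}.$$
Some fixed clean leaf therefore has expected total reward at least $T/2+Z/K$. With (6), this gives $R(T)\ge Z/(2K)-\gamma T$. By our assumption on the regret, against every adversary $(z,\gamma)$,
$$Z\le K\sqrt{KT}.\tag{7}$$

*Player $k$ does not learn $z_k$.* Take $\gamma=0$, and let $\mathbb P_z^k$ be the law of $(\mathbf a_{\le k}(t),r_t(\mathbf a(t)))_{t\le T}$. Let $\mathbb Q_z^k$ be the corresponding law when players $1,\dots,k$ receive Bernoulli rewards with mean $\frac12+\sum_{i\le k}f_i$. The law $\mathbb Q_z^k$ depends only on $z_{<k}$.

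Under both laws, the actions have the same conditional distribution given the past. The difference between the conditional means of the rewards is a conditional expectation of the quantity bounded in (5). For Bernoulli means $p,q\in[\frac14,\frac34]$, the relative entropy is at most $6(p-q)^2$. The chain rule, Jensen's inequality, (4) and (7) give
$$\mathrm{KL}(\mathbb P_z^k\,\|\,\mathbb Q_z^k)\le24n^2\sum_t\mathbb E\Delta_{J_t+1}^2\le\frac{24n^2Z}{H\sqrt T}\le\frac{24K^{5/2}}{H}.$$
By Pinsker's inequality, the two laws are within $1/K$ in total variation.

Let $w_k$ be the expected fraction of rounds with $\mathbf a_{\le k}(t)=z_{\le k}$, averaged over uniform $z$, so that $w_0=1$. Under $\mathbb Q_z^k$ the play is independent of $z_k$. Passing to this law and back gives
$$w_k\le\frac{w_{k-1}+1/K}B+\frac1K,\qquad\text{and hence}\qquad w_n\le\frac4K.$$

If $a_n(t)=z_n$ and there is no violation, then $\mathbf a(t)=z$. The expected number of rounds with a violation is at most $Z/\Delta_n\le T/K$. So some $z$ satisfies $\mathbb E\tau\le5T/K$ against $(z,0)$. Fix this $z$.

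*The bonus goes unnoticed.* The relative entropy from the law of the full history of actions and observed rewards under $(z,0)$ to its law under $(z,\gamma_1)$ is at most
$$6\gamma_1^2\cdot5T/K=30/625.$$
Their total variation distance is thus below $3/16$. Against $(z,\gamma_1)$, we therefore have $\mathbb E\tau\le(5/16+3/16)T=T/2$.

The leaf $z$ has expected total reward $T/2+\gamma_1T$. By (6) and (7),
$$R(T)\ge\frac{\gamma_1T}2-\frac{2nZ}H\ge\Big(\frac1{50}-\frac{2nK}H\Big)\sqrt{KT}>\frac{\sqrt{KT}}{100},$$
which contradicts the assumption. ∎

For $A\ge n$, we have $(A-1)^n\ge A^n/4$. Over long horizons, path rewards are then as hard for the players as arbitrary rewards, up to the logarithm in Lemma 3.1. A central controller has pseudo-regret $O(nA\sqrt{T\log A})$ on the same class. The lower bound persists if edges are deleted from the DAG, since this only restricts the strategies.

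Finally, we combine the two bounds. Let $\kappa(\varepsilon)$ be the infimum of those $\kappa$ for which some constant $C'$ has the following property: for all $n$, all action sets, all $\mathcal F$ and all $T$, the players can guarantee
$$R(T)\le C'(nd)^\kappa\,T^{1/2+\varepsilon}.$$

**Theorem 4.2 (The trade-off).** *We have $\kappa(\varepsilon)=\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$. In particular, no strategies guarantee $R(T)\le\mathrm{poly}(n,d,\log T)\sqrt T$. Both statements also hold for $\bar R$, and for path rewards alone.*

*Proof.* For the upper bound, apply Theorem 3.4 with $m=\lceil\log_2(1/\varepsilon)\rceil$. Then $2^{-m-1}\le\varepsilon/2$, and the power of $\log T$ is $O_\varepsilon(T^{\varepsilon/2})$. Hence $\kappa(\varepsilon)\le Cm$.

For the lower bound, let $\varepsilon\le2^{-9}$, and take $n=\lfloor\log_2(1/\varepsilon)\rfloor-5$ and $T=K^{2^{n+3}}$. Then $T^\varepsilon\le K^{1/4}$. By Theorem 4.1, any admissible pair $(\kappa,C')$ satisfies
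$$C'(n^2A^2)^\kappa\ge(A-1)^{n/4}/100\qquad\text{for all }A\ge3.$$
Letting $A\to\infty$ gives $\kappa\ge n/8$. A bound of the form $\mathrm{poly}(n,d,\log T)\sqrt T$ would make $\kappa(\varepsilon)$ bounded, so no such bound exists. ∎

The exponent $\log\log T$ in Theorem 3.4 is also of the right order. Take $A=\lceil\log T\rceil$ and $n=\lfloor\frac12\log_2\log T\rfloor$. For large $T$, Theorem 4.1 applies and gives $R(T)\ge(nd\log T)^{\Omega(\log\log T)}\sqrt T$.

## 5 Conclusion

Players who see only their predecessors can exploit any linear structure in the reward, without messages or shared randomness, at every rate $T^{1/2+\varepsilon}$. At the rate $\sqrt T$ they cannot exploit even a path. The worst-case cost of decentralization is a factor $(nd\log T)^{\Theta(\log\log T)}$.

Our results concern regret only. The algorithm stores exponentially large tables, and we have not optimized the constant in the exponent. It would be useful to have an efficient version for classes on which offline optimization is tractable, such as path rewards. The leading constant of $\kappa(\varepsilon)$ also remains open.
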